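# Sharp Horizon Exponents for Ellipsoidal Funnel Synthesis with L-Smooth Nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much of the funnel entry can be lost by the differential linear matrix inequality (DLMI) of Kim, Luo, and Açıkmeşe for L-smooth systems, and how much of that loss a quadratic Lyapunov function can avoid. The setting has linear feedback, convex constraints, and no disturbance. Suppose that a feedback keeps a given entry ellipsoid safe for every nonlinearity with the given smoothness constants. Let $\Lambda$ be its logarithmic volume contraction, which is linear in the horizon for a fixed stable closed loop and fixed entry and terminal sets. In each fixed dimension $n\ge2$, the worst-case loss in entry radius is $\Theta(\Lambda^{1/2})$ for the DLMI with time-varying multipliers. It is $\Theta(\Lambda^{1/4})$ for the best ellipsoidal funnel centered on the nominal trajectory, and this order is attained by applying the same DLMI to two copies of the state. With constant multipliers, as in the original convex program, the loss can be exponential in the horizon while $\Lambda$ stays fixed. The lower bounds come from planar quadratic systems. The upper bounds are converse theorems, proved by constructing random trajectories of the nonlinear system.

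## I. Introduction

A funnel is a time-varying set around a nominal trajectory that the closed-loop state cannot leave. Its entry is the set of initial states that it certifies. Kim, Luo, and Açıkmeşe [1] maximize the entry of an ellipsoidal funnel subject to a DLMI. One of their contributions is a multiplier for L-smooth nonlinearities, which uses the quadratic decay of the linearization remainder near the nominal trajectory. In their experiments it gives larger entries than the Lipschitz multiplier.

This leaves open how far the certified entry is from the set of states that are actually safe. Three restrictions could be responsible: the multipliers are constant in time, the DLMI is only sufficient for invariance, and the funnel is ellipsoidal. We show that each can cost an unbounded factor. We find the exact order of the loss once the first restriction, or the first two, are removed.

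### A. Related work

Funnel synthesis by matrix inequalities was developed for Lipschitz nonlinearities in [2], [3]. Sum-of-squares methods [4], [5] often use quadratic Lyapunov functions as well. Our lower bound for ellipsoids holds for one known polynomial system, so it also applies to those methods when the ellipsoid is centered on the nominal trajectory.

For norm-bounded uncertainty, the matrix cube theorem [6] bounds the gap between a multiplier condition and the exact condition on a common quadratic Lyapunov function. It does not compare quadratic functions with true safety. Invariant ellipsoids are known to overestimate the peak gain of linear systems by arbitrarily large factors [7]. Converse theorems for barrier certificates [8], [9] produce general certificates, with no bound for a prescribed shape. Stability of set-valued integrators near stable orbits is studied in [10]. Conservative linearization [11] treats the remainder as an independent input, and a recent zonotopic method of this type outperforms an ellipsoidal one in experiments [12]. We know of no earlier approximation guarantee for the condition of [1], or of sharp rates for ellipsoidal funnels of L-smooth systems.

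The proofs borrow several tools: ellipsoidal bounds on Minkowski sums [13], Lewis weights [14], the Schur test, and the counting of updates by a log-determinant, as in [15]. The hierarchy of registers in Section III resembles Kühn's cascade reduction [16], which serves outer rather than inner approximation.

### B. Statement of contributions

The following statements concern disturbance-free systems with convex constraints. The loss is measured against an entry ellipsoid that some linear feedback keeps safe for the whole L-smooth class.

**1)** With time-varying multipliers, the DLMI of [1] loses at most $104\,n\sqrt{1+\Lambda}$. The exponent $1/2$ is optimal for every $n\ge2$.

**2)** Applied to a doubled system, the DLMI yields an ellipsoidal funnel that loses at most $(n+1)^{O(n)}(1+\Lambda)^{1/4}$. No class of centered ellipsoidal funnels has a smaller exponent for any $n\ge2$.

**3)** With the best constant multipliers, the loss is at least $e^{T/2}/3$ on a planar system with horizon $T\ge1$ and $\Lambda=\log16$.

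**4)** A convex funnel that treats the remainder as an independent input loses only a factor depending on $n$. The growth in 2) is therefore caused by the ellipsoidal shape.

### C. Notation

The norm $\|\cdot\|$ is Euclidean or spectral, $\mathbb B$ is the unit ball, and $\oplus$ is the Minkowski sum. For $Q\succ0$, put $\mathcal E(Q)=Q^{1/2}\mathbb B$ and $\|v\|_Q=(v^\top Qv)^{1/2}$. The support function of a set $\mathcal Y$ is $h_{\mathcal Y}$. The set $\int\sum_iG_i\mathbb B$ consists of the vectors $\int\sum_iG_i(t)\theta_i(t)\,dt$ with $\|\theta_i(t)\|\le1$, and its support function is $\int\sum_i\|G_i^\top v\|\,dt$. Expectation is denoted by $\mathbb E$. Differential inequalities hold almost everywhere.

## II. Nonlinear Systems, Funnels, and Entry Radii

### A. Nonlinear systems

On $[0,T]$, the state deviation $\eta\in\mathbb R^n$ and input deviation $\xi$ obey

$$
\dot\eta=A\eta+B\xi+\sum_{i=1}^{n_c}E_ip_i,\qquad \|p_i\|\le\beta_i\|C_i\eta+D_i\xi\|^2 . \tag{1}
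$$

The coefficients are bounded measurable functions of time. A *trajectory* is an absolutely continuous solution for some measurable $p_i$ obeying these bounds. Any trajectory can be continued to time $T$ with $p_i=0$.

This is the L-smooth model of [1, Sec. III-C]. Every trajectory is generated by nonlinearities $q\mapsto\beta_i\theta_i(t)\|q\|^2$ with $\|\theta_i\|\le1$, whose Jacobians are $2\beta_i$-Lipschitz. In [1], $\beta_i$ denotes the Lipschitz constant of the Jacobian. This factor of two affects only the constants below.

We are given $Q_0,Q_f\succ0$ and convex constraint sets $\mathcal X(t)$ and $\mathcal U(t)$.

**Definition 1.** A bounded measurable gain $K$ is *safe* if every trajectory with $\xi=K\eta$ and $\eta(0)\in\mathcal E(Q_0)$ satisfies $\eta(t)\in\mathcal X(t)$ and $\xi(t)\in\mathcal U(t)$ for all $t$, and $\eta(T)\in\mathcal E(Q_f)$. Its *contraction* is

$$
\Lambda=\log\frac{\det Q_f}{\det Q_0}-2\int_0^T\operatorname{trace}(A+BK)\,dt . \tag{2}
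$$

Safety means that some feasible invariant funnel, of any shape, has entry $\mathcal E(Q_0)$. The number $\Lambda$ is invariant under linear changes of coordinates and is nonnegative for a safe gain. If $\|A+BK\|\le L$, then $\Lambda\le2nLT+\log(\det Q_f/\det Q_0)$.

### B. Funnel definition and invariance conditions

An *ellipsoidal funnel* is a pair $(Q,K)$ with $Q(t)\succ0$ absolutely continuous.

- It is *feasible* if $\mathcal E(Q(t))\subseteq\mathcal X(t)$, $K(t)\mathcal E(Q(t))\subseteq\mathcal U(t)$, and $Q(T)\preceq Q_f$.
- It is *invariant* if a closed-loop trajectory that lies in $\mathcal E(Q(t))$ at one time does so at all later times.
- Its *entry radius* is the largest $r$ with $Q(0)\succeq r^2Q_0$. We call $1/r$ the *loss*.

Write $A_K=A+BK$ and $C_{K,i}=C_i+D_iK$. Without disturbance and with zero decay rate, a Schur complement turns the DLMI of [1, Secs. III-D and III-G] into

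$$
\begin{aligned}
&\dot Q\succeq A_KQ+QA_K^\top+\sum_i\Big(\lambda_is_i\beta_i^2E_iE_i^\top+\lambda_i^{-1}QC_{K,i}^\top C_{K,i}Q\Big),\\
&C_{K,i}QC_{K,i}^\top\preceq s_iI .
\end{aligned}\tag{3}
$$

In [1] the multipliers $\lambda_i>0$ are constants, while the $s_i(t)$ are decision variables. We also allow measurable $\lambda_i(t)>0$, and require $s_i/\lambda_i$ to be integrable.

**Lemma 2** (cf. [1]). *A funnel satisfying (3) is invariant.*

*Proof.* Let $V=\eta^\top Q^{-1}\eta$ and $q_i=C_{K,i}\eta$, so that $\|q_i\|^2\le s_iV$. Then

$$
2\eta^\top Q^{-1}E_ip_i\le\lambda_is_i\beta_i^2\|E_i^\top Q^{-1}\eta\|^2+\lambda_i^{-1}V\|q_i\|^2 .
$$

By (3), $\dot V\le\sum_i\lambda_i^{-1}\|q_i\|^2(V-1)\le\sum_i(s_i/\lambda_i)V\max(V-1,0)$. Grönwall's inequality finishes the proof. ∎

We take the supremum of the entry radius over three classes of feasible funnels $(Q,K)$:

- $r_{\rm const}$, for solutions of (3) with constant multipliers;
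- $r_{\rm var}$, for solutions of (3) with time-varying multipliers;
- $r_{\rm ell}$, for all invariant ellipsoidal funnels.

Thus $r_{\rm const}\le r_{\rm var}\le r_{\rm ell}$.

### C. Main result

Put $M_n=\big(512(n+1)^4\big)^{n+1}$.

**Theorem 3.**

*(a) If a safe gain with contraction $\Lambda$ exists, then*

$$
r_{\rm var}\ge\frac1{104\,n\,(1+\Lambda)^{1/2}},\qquad
r_{\rm ell}\ge\frac1{12(n+1)^2M_n\,(1+\Lambda)^{1/4}} .
$$

*Both bounds are achieved with that gain.*

*(b) For all $n\ge2$ and $T\ge1$, there is a time-invariant problem with one channel and a safe gain of contraction $\Lambda=2T+n\log4$ for which*

$$
r_{\rm var}\le\sqrt{12}\;T^{-1/2},\qquad r_{\rm ell}\le3\,T^{-1/4}.
$$

*(c) For $n=2$ and all $T\ge1$, there is a time-invariant problem with one channel and a safe gain of contraction $\Lambda=\log16$ for which $r_{\rm var}\ge1/\sqrt2$ and $r_{\rm const}\le3e^{-T/2}$.*

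Sections III and IV prove (a). Section V proves (b) and (c) and can be read independently.

## III. Inner Approximation of the Reachable Set

### A. Normalization

Fix a safe gain, let $\Phi$ be the fundamental matrix of $A_K$ with $\Phi(0)=I$, and put $z=\Phi^{-1}\eta$. In Sections III and IV, we write $E_i$ for $\beta_i\Phi^{-1}E_i$ and $C_i$ for $C_{K,i}\Phi$, and transform all shape matrices by congruence. Then (1) becomes

$$
\dot z=\sum_iE_ip_i,\qquad\|p_i\|\le\|C_iz\|^2, \tag{4}
$$

and (3) takes the same form with $A_K=0$ and $\beta_i=1$. By Liouville's formula, $\det Q_f=e^\Lambda\det Q_0$ in these coordinates.

Let $\mathcal R(t)$ be the reachable set of (4) from $\mathcal E(Q_0)$. It is symmetric, nondecreasing in $t$, and contained in $\mathcal E(Q_f)$. Since the constraints are convex, any funnel contained in $\operatorname{conv}\mathcal R(t)$ for all $t$ is feasible.

**Lemma 4.** *Let $z$ be a random vector with finitely many values, all in $\mathcal R(t)$, and let $\Sigma=\mathbb Ezz^\top\succ0$. Then $\mathcal E(\Sigma)\subseteq\operatorname{conv}\mathcal R(t)$ and $\det\Sigma\le e^\Lambda\det(Q_0/n)$.*

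*Proof.* The inclusion follows from $\|v\|_\Sigma\le\max|v^\top z|$ and symmetry. The determinant bound follows from $\operatorname{trace}(Q_f^{-1}\Sigma)\le1$ and the arithmetic–geometric mean inequality. ∎

### B. Random trajectories with registers

The remainder in (4) is not an independent input, because using it can move the state to where $C_iz$ vanishes. We therefore store available displacements while they are small relative to $\Sigma$. When they become large, we apply one with a random sign.

Fix $J\ge1$ and shares $\epsilon_1,\dots,\epsilon_J>0$ with sum at most one, and put $c=1/(2J)$. On a finite probability space, we maintain a random vector $z$ and random symmetric compact convex sets $\mathcal Y_1,\dots,\mathcal Y_J$, called *registers*. Define

$$
\begin{gathered}
\mathcal Y=\mathcal Y_1\oplus\dots\oplus\mathcal Y_J,\qquad \Sigma=\mathbb Ezz^\top,\qquad H_j(v)=\big(\mathbb E\,h_{\mathcal Y_j}(v)^2\big)^{1/2},\\
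\sigma_i^2=\operatorname{trace}(C_i\Sigma C_i^\top),\qquad G_i=\sigma_i^2E_i .
\end{gathered}
$$

We will repeatedly use

$$
C_i\Sigma C_i^\top\preceq\sigma_i^2I,\qquad C_i^\top C_i\preceq\sigma_i^2\Sigma^{-1}. \tag{5}
$$

Initially all registers equal $\{0\}$ and $z$ is uniform on the columns of $Q_0^{1/2}$. Thus $\Sigma$ starts at $\Sigma_0=Q_0/n$. Two operations alternate.

*Accumulation.* The vector $z$ stays fixed and, for each outcome,

$$
\frac d{dt}h_{\mathcal Y_j}(v)=\epsilon_j\sum_ia_i\|E_i^\top v\|,\qquad a_i(t)=\min_{y\in\mathcal Y(t)}\|C_i(t)(z+y)\|^2 . \tag{6}
$$

Each $a_i$ is bounded and Lipschitz in $\mathcal Y$ for the Hausdorff distance. Picard iteration therefore gives a unique solution.

*Release.* Register $j$ is *full in direction* $v\neq0$ if $H_j(v)=c\|v\|_\Sigma$. As soon as this happens, choose a random $y\in\mathcal Y_j$, possibly using additional finite randomness. Draw an independent uniform sign $\zeta$ and set

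$$
z\leftarrow z+\zeta y,\qquad\mathcal Y_j\leftarrow\{0\}.
$$

This adds $\Delta=\mathbb Eyy^\top$ to $\Sigma$. Releases are performed one at a time until no register is full. A *window* of a register runs from just after one of its releases, or from the start, to just after its next release.

**Lemma 5.** *Suppose that each release of a full register multiplies $\det\Sigma$ by at least $1+\theta$, where $\theta>0$. Then at most $\Lambda/\log(1+\theta)$ such releases occur, and the construction reaches time $T$. The matrix $\Sigma$ is nondecreasing, and at all times*

$$
z+\mathcal Y\subseteq\mathcal R(t),\qquad H_j(v)\le c\|v\|_\Sigma,\qquad\mathbb Ea_i\ge\sigma_i^2/4 . \tag{7}
$$

*In particular, $\Delta\preceq c^2\Sigma$ at every release.*

*Proof.* A release replaces $z+\mathcal Y$ by a subset of itself. During accumulation, each point of $z+\mathcal Y(t)$ is the endpoint of a path that starts in the earlier set and has velocity $\sum_iE_ip_i$ with $\|p_i\|\le a_i$. The path can be chosen to lie in $z+\mathcal Y(\tau)$ at each intermediate time $\tau$. By the definition of $a_i$, it is a trajectory of (4). This proves the inclusion.

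The bound on $H_j$ follows from continuity and the release rule. It gives $v^\top\Delta v\le H_j(v)^2\le c^2\|v\|_\Sigma^2$. Applying the bound to the rows of $C_i$ gives

$$
\mathbb E\max_{y\in\mathcal Y_j}\|C_iy\|^2\le c^2\sigma_i^2 .
$$

Since $\|C_iz\|\le\sqrt{a_i}+\sum_j\max_{y\in\mathcal Y_j}\|C_iy\|$, Minkowski's inequality yields $\sigma_i\le(\mathbb Ea_i)^{1/2}+Jc\,\sigma_i$. This is the last bound in (7). Lemma 4 bounds the number of releases. ∎

### C. A converse inequality

With $n+1$ registers working at widely separated rates, the slowest register never fills. It therefore records the effect of the remainder over the entire horizon.

**Theorem 6.** *There is a nondecreasing, piecewise constant $\Sigma(t)\succeq\Sigma_0$, with at most $8(n+1)^2\Lambda$ jumps, such that $\mathcal E(\Sigma(t))\subseteq\operatorname{conv}\mathcal R(t)$ and*

$$
\int_0^t\sum_i\|G_i(\tau)^\top v\|\,d\tau\le M_n\|v\|_{\Sigma(t)}\qquad\text{for all }t\text{ and }v. \tag{8}
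$$

*Here $G_i(\tau)=\operatorname{trace}\big(C_i(\tau)\Sigma(\tau)C_i(\tau)^\top\big)E_i(\tau)$.*

*Proof.* Take $J=n+1$ and $\epsilon_j=\delta^j$, where $\delta=c^4/32$. Then $\delta^{-J}=M_n$. When register $j$ is full in direction $v$, release a point $y$ that maximizes $v^\top y$ over $\mathcal Y_j$.

Choose coordinates in which $\Sigma=I$ just before this release, and let $\|v\|=1$. Then $\Delta\preceq c^2I$ and $v^\top\Delta v=c^2$. So $v$ is a top eigenvector of $\Delta$, and

$$
c^2vv^\top\preceq\Delta\preceq c^2I. \tag{9}
$$

Lemma 5 applies with $\theta=c^2$ and allows at most $2\Lambda/c^2=8J^2\Lambda$ releases.

Define

$$
H(v;s,t)=\Big[\mathbb E\Big(\int_s^t\sum_ia_i\|E_i^\top v\|\,d\tau\Big)^2\Big]^{1/2}.
$$

This is monotone and subadditive in the interval. If the current window of register $j$ began at $t_j$, then $H_j(v)=\delta^jH(v;t_j,t)$. Put $\kappa_j=c^2(1-c)^j$, so that $c^2/2\le\kappa_j\le c^2$ for $j\le J$.

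*Claim.* Let $\Sigma^-$ and $\Sigma^+$ be the values of $\Sigma$ at the beginning and end of a completed window of register $j$. Then $\Sigma^+-\Sigma^-\ge\kappa_j\Sigma^+$, as quadratic forms, on some subspace of dimension $j$.

Use the coordinates of (9) for the release that closes the window, at time $t$. Then $\Sigma^-\preceq I$ and $\Sigma^+=I+\Delta\preceq(1+c^2)I$. For $j=1$, the span of $v$ proves the claim.

Let $j>1$. We have $H(v;t_j,t)=c\delta^{-j}$. By (7), each window of register $j-1$ so far, completed or not, contributes at most $c\delta^{1-j}$ to $H$ in direction $v$. Since $1/\delta>2$, register $j-1$ has a last completed window, and it began at a time $s>t_j$. Moreover,

$$
H(v;s,t)\le2c\delta^{1-j}.
$$

Let $S$ be the value of $\Sigma$ when that window began, so that $\Sigma^-\preceq S\preceq I$. Applying (7) to register $j$ at that moment gives

$$
c\|v\|_S\ge\delta^jH(v;t_j,s)\ge c(1-2\delta).
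$$

Hence $v^\top(I-S)v\le4\delta$.

By induction, $S\le(1-\kappa_{j-1})I$ on a subspace of dimension $j-1$. Therefore $I-S\succeq\kappa_{j-1}\Pi$ for an orthogonal projection $\Pi$ of rank $j-1$. It follows that

$$
\|\Pi v\|^2\le4\delta/\kappa_{j-1}\le c^2/4 .
$$

The matrix $\Pi+vv^\top$ thus has rank $j$, and its nonzero eigenvalues are at least $1-\|\Pi v\|\ge1-c/2$. By (9),

$$
\Sigma^+-\Sigma^-\succeq I-S+\Delta\succeq\kappa_{j-1}(\Pi+vv^\top).
$$

Since $(1-c/2)/(1+c^2)\ge1-c$, the claim holds on the range of $\Pi+vv^\top$.

There is no subspace of dimension $n+1$, so register $J$ is never released. Now (7) gives

$$
\int_0^t\sum_i\|G_i^\top v\|\,d\tau\le4H(v;0,t)\le4c\,\delta^{-J}\|v\|_{\Sigma(t)},
$$

and $4c\le1$. The inclusion follows from Lemma 4. ∎

## IV. Funnel Construction

At times when $\sigma_i=0$, we have $C_i=0$. There we set $s_i=0$ and $\lambda_i=1$, and omit channel $i$ from the formulas below.

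### A. Time-varying multipliers

For the first bound of Theorem 3(a), one register suffices and gives a better dependence on $n$. We use a form of Lewis's change of density [14].

**Lemma 7.** *Let the $G_i$ be bounded and measurable on a bounded interval, and let $\mathcal Z=\int\sum_iG_i\mathbb B$. There are bounded weights $\omega_i(t)\ge0$, positive almost everywhere that $G_i(t)\ne0$, and a finitely valued random $d\in\mathcal Z$ such that*

$$
\int\sum_i\omega_i\le n,\qquad\int\sum_i\frac{G_iG_i^\top}{\omega_i}\preceq3\,\mathbb Edd^\top .
$$

*Terms with $G_i=0$ are omitted.*

*Proof.* Work in the span of $\mathcal Z$. On $P\succ0$, the function

$$
\int\sum_i(\operatorname{trace}G_i^\top PG_i)^{1/2}-\tfrac12\log\det P
$$

tends to infinity both at the boundary and at infinity. Choose coordinates in which a minimizer is $I$, and put $\omega_i=(\operatorname{trace}G_iG_i^\top)^{1/2}$. Stationarity gives $\int\sum_iG_iG_i^\top/\omega_i=I$. Taking the trace gives the first bound.

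Let $g$ be a standard Gaussian vector, and put

$$
d=\int\sum_i\frac{G_iG_i^\top g}{\|G_i^\top g\|}\in\mathcal Z .
$$

In an eigenbasis of $G_iG_i^\top$, with eigenvalues $\gamma_l$, the matrix $\mathbb E[G_iG_i^\top gg^\top/\|G_i^\top g\|]$ is diagonal. By Jensen's inequality under the density $g_l^2$, its $l$th entry is at least

$$
\gamma_l\big(\mathbb E\,g_l^2\|G_i^\top g\|^2\big)^{-1/2}\ge\frac{\gamma_l}{\sqrt3\,\omega_i}.
$$

Thus $\mathbb E\,dg^\top\succeq I/\sqrt3$, and Cauchy–Schwarz gives $\mathbb Edd^\top\succeq I/3$. By Carathéodory's theorem, finitely many values of $d$ suffice to reproduce $\mathbb Edd^\top$. ∎

*Proof of the bound on $r_{\rm var}$.* Run the construction with $J=1$ and $\epsilon_1=1$, so that $c=1/2$. Close the last window by a release at time $T$, whether or not the register is full. Let $\Sigma_{k-1}$ be the value of $\Sigma$ during window $k=1,\dots,N$.

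At the end of window $k$, apply Lemma 7 to the $G_i$ on that window. By (6) and (7), $\mathbb Eh_{\mathcal Y_1}\ge h_{\mathcal Z}/4$. Hence each value of $d$ has a random selection $y_d\in\mathcal Y_1$ with mean $d/4$. Choose the released vector as follows.

- With probability $1/2$, draw $d$ independently and release $y_d$.
- With probability $1/2$, release a maximizer in a direction in which the register is full. Release zero if it is not full.

A second moment dominates the outer product of the mean, so the first option gives $\Sigma_k-\Sigma_{k-1}\succeq\mathbb Edd^\top/32$. Therefore

$$
\int_{\text{window }k}\sum_i\frac{G_iG_i^\top}{\omega_i}\preceq96(\Sigma_k-\Sigma_{k-1}).
$$

The second option multiplies $\det\Sigma$ by at least $9/8$ when the register is full. By Lemma 5, $N\le9(1+\Lambda)$ and $\Sigma_k\preceq\frac54\Sigma_{k-1}$.

Define

$$
\begin{gathered}
\alpha_i=\frac{\omega_i}{2nN}+\frac1{6n_cT},\qquad r^{-2}=1200\,n^2N,\\
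Q(t)=nr^2\exp\Big(\int_0^t\sum_i\alpha_i\Big)\Big(\Sigma_0+\frac1{96}\int_0^t\sum_i\frac{G_iG_i^\top}{\omega_i}\Big).
\end{gathered}
$$

Since $\int_0^T\sum_i\alpha_i\le2/3<\log2$, we have $Q\preceq\frac52nr^2\Sigma\preceq\Sigma$. The funnel is therefore feasible, and $Q(0)=r^2Q_0$. Since $\omega_i\le2nN\alpha_i$,

$$
\dot Q\succeq\sum_i\Big(\alpha_iQ+\frac{r^2}{192N}\frac{G_iG_i^\top}{\alpha_i}\Big).
$$

Take $s_i=\frac52nr^2\sigma_i^2$ and $\lambda_i=s_i/\alpha_i$. By (5), $C_iQC_i^\top\preceq s_iI$, and hence $\lambda_i^{-1}QC_i^\top C_iQ\preceq\alpha_iQ$. Also,

$$
\lambda_is_iE_iE_i^\top=\frac{25n^2r^4}4\frac{G_iG_i^\top}{\alpha_i}=\frac{r^2}{192N}\frac{G_iG_i^\top}{\alpha_i}.
$$

Thus (3) holds, with $r^{-2}\le10800\,n^2(1+\Lambda)$. ∎

### B. The doubled system

In (3), one multiplier handles both the initial deviation and the response to the remainder. The exponent improves when they have separate multipliers. Consider

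$$
\dot z^0=0,\qquad\dot z^1=\sum_iE_i(p_i^0+p_i^1),\qquad\|p_i^l\|\le2\|C_iz^l\|^2\quad(l=0,1). \tag{10}
$$

For the shape matrix $\operatorname{diag}(P_0,P_1)$, condition (3) for this system reads

$$
\begin{aligned}
&\dot P_0\succeq\sum_i\frac{P_0C_i^\top C_iP_0}{\lambda_i^0},\qquad C_iP_lC_i^\top\preceq s_i^lI,\\
&\dot P_1\succeq\sum_i\Big(4(\lambda_i^0s_i^0+\lambda_i^1s_i^1)E_iE_i^\top+\frac{P_1C_i^\top C_iP_1}{\lambda_i^1}\Big).
\end{aligned}\tag{11}
$$

**Lemma 8.** *If (11) holds with $P_0,P_1\succ0$, then $\mathcal E(P_0+P_1)$ is invariant for (4).*

*Proof.* This ellipsoid is the image of $\mathcal E(\operatorname{diag}(P_0,P_1))$ under $(z^0,z^1)\mapsto z^0+z^1$. Given a trajectory starting in it, choose a preimage of the initial point, hold $z^0$ fixed, and put $z^1=z-z^0$. Since $\|p_i\|\le2\|C_iz^0\|^2+2\|C_iz^1\|^2$, splitting $p_i$ proportionally gives a trajectory of (10). Apply Lemma 2. ∎

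*Proof of the bound on $r_{\rm ell}$.* Take $\Sigma$ from Theorem 6 and put $\nu=1+nM_n$.

*Step 1: weights.* For $\tau\le t$, define

$$
k_i(t,\tau)=\|\Sigma(t)^{-1/2}G_i(\tau)\|,\qquad\omega_i(\tau)=k_i(\tau,\tau)+\frac1{n_cT}.
$$

Monotonicity of $\Sigma$ gives $k_i(t,\tau)\le\omega_i(\tau)$. Summing (8) over the columns $v$ of $\Sigma(t)^{-1/2}$ gives

$$
\int_0^t\sum_ik_i(t,\tau)\,d\tau\le\nu-1. \tag{12}
$$

Apply (12) on each interval where $\Sigma$ is constant. This shows that $m=\int_0^T\sum_i\omega_i$ satisfies

$$
1\le m\le8(n+1)^2\nu(1+\Lambda). \tag{13}
$$

Let $\mu$ solve the backward Volterra equation

$$
\mu(\tau)=\sum_i\omega_i(\tau)+\frac1{2\nu}\int_\tau^T\mu(t)\sum_ik_i(t,\tau)\,dt .
$$

Its Neumann series gives a bounded positive solution. Integrating and using (12) shows that $\int_0^T\mu\le2m$. Put

$$
\psi_i(t,\tau)=\omega_i(\tau)+\frac1{2\nu}\int_t^T\mu(u)k_i(u,\tau)\,du,\qquad\psi_0(t)=1+\frac1{2\nu}\int_t^T\mu .
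$$

The functions $\mu_i(t)=\psi_i(t,t)$, $i=1,\dots,n_c$, are positive and sum to $\mu$.

*Step 2: a Riccati inequality.* Define

$$
X(t)=\frac{\Sigma_0}{\psi_0(t)}+\int_0^t\sum_i\frac{G_i(\tau)G_i(\tau)^\top}{\psi_i(t,\tau)}\,d\tau\succ0 .
$$

Since $\psi_i\ge k_i$, (12) gives $X\preceq\nu\Sigma$. The function $X$ is Lipschitz, with

$$
\begin{aligned}
\dot X&=\sum_i\frac{G_iG_i^\top}{\mu_i}+\frac\mu{2\nu}W,\\
W&=\frac{\Sigma_0}{\psi_0^2}+\int_0^t\sum_i\frac{k_i(t,\tau)\,G_i(\tau)G_i(\tau)^\top}{\psi_i(t,\tau)^2}\,d\tau .
\end{aligned}
$$

For every $v$, Cauchy–Schwarz and (12) give

$$
\|\Sigma^{-1/2}Xv\|\le\frac{\|v\|_{\Sigma_0}}{\psi_0}+\int_0^t\sum_i\frac{k_i\|G_i^\top v\|}{\psi_i}\,d\tau\le\sqrt\nu\,\|v\|_W .
$$

So $W\succeq X\Sigma^{-1}X/\nu$. By (5),

$$
\dot X\succeq\sum_i\Big(\frac{\sigma_i^4}{\mu_i}E_iE_i^\top+\frac{\mu_i}{2\nu^2\sigma_i^2}XC_i^\top C_iX\Big). \tag{14}
$$

*Step 3: the funnel.* Put $\rho=1/(16\nu^3)$ and $r^4=\rho/(128mn^2)$, and choose

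$$
\begin{aligned}
P_0&=nr^2\exp\Big(\frac1{4m}\int_0^t\mu\Big)\Sigma_0,&s_i^0&=2nr^2\sigma_i^2,&\lambda_i^0&=\frac{4ms_i^0}{\mu_i},\\
P_1&=\rho X,&s_i^1&=\rho\nu\sigma_i^2,&\lambda_i^1&=\frac{2\nu s_i^1}{\mu_i}.
\end{aligned}
$$

We have $P_0\preceq2nr^2\Sigma$ and $P_1\preceq\rho\nu\Sigma$, so (5) gives $C_iP_lC_i^\top\preceq s_i^lI$. The inequality for $\dot P_0$ follows from

$$
\frac{P_0C_i^\top C_iP_0}{\lambda_i^0}\preceq\frac{\mu_i}{4m}P_0 .
$$

The inequality for $\dot P_1$ is (14) multiplied by $\rho$, because

$$
4\lambda_i^0s_i^0=4\lambda_i^1s_i^1=\frac{\rho\sigma_i^4}{2\mu_i},\qquad\frac{\rho^2}{\lambda_i^1}=\frac{\rho\mu_i}{2\nu^2\sigma_i^2}.
$$

By Lemma 8, $Q=P_0+P_1$ is invariant. It is feasible because $Q\preceq(2nr^2+\rho\nu)\Sigma\preceq\Sigma$. Finally, $Q(0)\succeq r^2Q_0$, and (13) gives

$$
r^{-4}=2048\,n^2\nu^3m\le\big(12(n+1)^2M_n\big)^4(1+\Lambda).\qquad∎
$$

### C. Convex funnels and disturbances

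**Corollary 9.** *Suppose that a safe gain exists. Put $\rho=1/(2M_n)$ and $r=1/(4\sqrt n\,M_n)$, and take the $G_i$ from Theorem 6. Then*

$$
\mathcal Z(t)=r\,\mathcal E(Q_0)\oplus\rho^2\int_0^t\sum_iG_i\mathbb B
$$

*is a feasible invariant funnel for (4). Its loss $1/r$ is independent of $\Lambda$.*

*Proof.* By (8), $h_{\mathcal Z(t)}(v)\le(r\sqrt n+\rho^2M_n)\|v\|_\Sigma=\rho\|v\|_\Sigma$. This gives feasibility, and also $\|C_iz\|^2\le\rho^2\sigma_i^2$ on $\mathcal Z(t)$. For a trajectory starting in the funnel, its distance $d(t)$ from $\mathcal Z(t)$ therefore satisfies

$$
d(t)\le\int^t\sum_i\|E_i\|\max\big(\|C_iz\|^2-\rho^2\sigma_i^2,\,0\big)\le\text{const}\int^td .
$$

Grönwall's inequality gives $d=0$. ∎

**Remark 10.** Suppose that (1) has an additional term $Fw$ and that $K$ is safe for all $\|w\|\le1$. Append a constant state $\eta_0$ and regard $w$ as a channel with $\|w\|\le\eta_0^2$. Use the entry matrix $\operatorname{diag}(1,Q_0)$ and the terminal matrix $2\operatorname{diag}(1,Q_f)$, and add $\eta\in\mathcal E(Q_f)$ to the state constraint at time $T$.

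Theorem 3(a) then applies in dimension $n+1$ with contraction $\Lambda+(n+1)\log2$. If the resulting funnel has entry radius $r$, its slice at $\eta_0=r/\sqrt2$ is a feasible ellipsoidal funnel, possibly off-center. It is invariant for $\|w\|\le r^2/2$, and its entry contains $(r/\sqrt2)\,\mathcal E(Q_0)$.

## V. Examples

We return to the original coordinates. Both examples have $B=0$ and $D_1=0$, so the choice of gain plays no role.

### A. A stable state driven by a constant bias

Consider

$$
\dot\eta_1=0,\qquad\dot\eta_2=-\eta_2+p,\qquad|p|\le\eta_1^2+\eta_2^2, \tag{15}
$$

with any further states constant. Let $Q_0=I/4$, $Q_f=I$, and $\mathcal X=\{|\eta_2|\le1\}$.

If $|\eta_1|\le1/2$, then $\frac d{dt}|\eta_2|\le(|\eta_2|-1/2)^2$. So the square $[-1/2,1/2]^2$ is invariant for all time. The problem is therefore safe, with $\Lambda=2T+n\log4$.

*Proof of Theorem 3(b).* Both (3) and invariance pass to the leading $2\times2$ block of $Q$, so we may assume $n=2$. Consider a feasible funnel with entry radius $r$, and put $\varrho=r^2/4$. Then $Q(0)\succeq\varrho I$ and $Q_{22}\le1$.

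*The DLMI.* Here $C_1=I$, so $s\ge Q_{22}$. The diagonal entries of (3) give

$$
\dot Q_{11}\ge Q_{11}^2/\lambda,\qquad\dot Q_{22}\ge(\lambda-2)Q_{22}.
$$

Integration yields

$$
\int_0^T\frac{dt}\lambda\le\frac1\varrho,\qquad\int_0^T\lambda\,dt\le2T+\log\frac1\varrho .
$$

By Cauchy–Schwarz, $\varrho T^2\le2T+\log(1/\varrho)$. If $\varrho>3/T$, the left side exceeds $3T$ and the right side is less than $3T$. Hence $r^2\le12/T$.

*Arbitrary ellipsoids.* We use invariance only for the single nonlinearity $p=\eta_1^2+\eta_2^2$. Write

$$
V=\eta^\top Q^{-1}\eta=\frac{\eta_1^2}{a^2}+\frac{(\eta_2-\kappa\eta_1)^2}{b^2},
$$

where $a^2=Q_{11}$ and $b^2\le Q_{22}\le1$. Put $\alpha=\dot a/a$ and $\gamma=1+\dot b/b$. The boundary points are $\eta=(ax,\ \kappa ax+by)$ with $x^2+y^2=1$. Wherever $Q$ is differentiable, invariance requires

$$
\tfrac12\dot V=-\alpha x^2-\gamma y^2-\frac ab(\kappa+\dot\kappa)xy+\frac yb\|\eta\|^2\le0 .
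$$

For $y\ge0$, add this inequality at $(x,y)$ and at $(-x,y)$, and use $\|\eta\|^2\ge a^2x^2$. This gives

$$
\frac{a^2}b\,yx^2\le\alpha x^2+\gamma y^2 .
$$

In particular, $\alpha,\gamma\ge0$. Choose $y^2=\alpha/(\alpha+\gamma)$ to obtain

$$
\frac{a^2}b\le2\sqrt{\alpha(\alpha+\gamma)}\le2\alpha+2\sqrt{\alpha\gamma}.
$$

If $\alpha$ or $\gamma$ vanishes, increase it slightly and pass to the limit. Since $b\le1$, it follows that

$$
1\le\frac{2\alpha}{a^2}+2\,\frac{\sqrt\alpha}{a^2}\,b\sqrt\gamma . \tag{16}
$$

Direct integration gives

$$
\int_0^T\frac{2\alpha}{a^2}\le\frac1\varrho,\qquad\int_0^T\frac\alpha{a^4}\le\frac1{4\varrho^2},\qquad\int_0^Tb^2\gamma\le T+\frac12 .
$$

Integrating (16) and applying Cauchy–Schwarz, we find

$$
\varrho T\le1+\sqrt{T+1/2}\le\tfrac94\sqrt T\qquad(T\ge1).
$$

Hence $r\le3T^{-1/4}$. ∎

**Remark 11.** The experiments in [1] minimize $\operatorname{trace}Q(0)^{-1}$, which here lies between $4r^{-2}$ and $4nr^{-2}$. By Theorem 3, its optimal value for (15) has order $T$ under the DLMI with time-varying multipliers, and order $\sqrt T$ over all invariant ellipsoidal funnels. The entry $\mathcal E(Q_0)$, of constant cost, is nevertheless safe. These gaps exist in continuous time, so no choice of funnel dynamics or discretization that preserves the continuous-time conditions can remove them.

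### B. Constant multipliers

Consider

$$
\dot\eta_1=\eta_1,\qquad\dot\eta_2=3\eta_2+p,\qquad|p|\le\eta_1^2,
$$

with $Q_0=I$, $Q_f=\operatorname{diag}(2e^{2T},8e^{6T})$, and no path constraints. Trajectories from the unit disc satisfy $|\eta_1(T)|\le e^T$ and $|\eta_2(T)|\le2e^{3T}$. The problem is therefore safe, with $\Lambda=\log16$.

*Proof of Theorem 3(c).* Substitution shows that

$$
Q=\operatorname{diag}\Big(\frac{e^{2t}}{1+e^{-t}},\ e^{6t}(2-e^{-t})\Big),\qquad s=e^{2t},\qquad\lambda=e^{3t}
$$

is a feasible solution of (3). Hence $r_{\rm var}\ge1/\sqrt2$.

Now take any feasible solution with constant $\lambda$ and entry radius $r$. The function $u=e^{-2t}Q_{11}$ satisfies $\dot u\ge e^{2t}u^2/\lambda$. Therefore

$$
u\ge r^2,\qquad\lambda\ge r^2(e^{2T}-1)/2 .
$$

Since $s\ge Q_{11}$, the second diagonal entry of (3) gives $\frac d{dt}(e^{-6t}Q_{22})\ge\lambda r^2e^{-4t}$. The terminal constraint then requires $\lambda r^2(1-e^{-4T})\le32$. For $T\ge1$, these bounds give

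$$
r^4\le\frac{64}{(e^{2T}-1)(1-e^{-4T})}\le81e^{-2T}.\qquad∎
$$

## VI. Conclusion

For disturbance-free L-smooth systems under linear feedback, in fixed dimension $n\ge2$, the worst-case entry loss has order $\Lambda^{1/2}$ for the DLMI of [1] with time-varying multipliers. Doubling the state lowers it to $\Lambda^{1/4}$, and no centered ellipsoidal funnel does better in the worst case. Constant multipliers admit no bound in terms of $n$ and $\Lambda$, whereas convex funnels admit a bound in terms of $n$ alone.

The upper bounds are existence results. For a fixed gain and fixed multipliers, (3) and (11) are convex, but we give no efficient procedure for finding the multipliers. The dependence on $n$ is not claimed to be optimal. In particular, it remains open whether $M_n$ can be replaced by a polynomial in $n$.

## References

[1] T. Kim, D. Luo, and B. Açıkmeşe, "Continuous-time constrained funnel synthesis for incrementally quadratic nonlinear systems," arXiv:2511.08868, 2025.

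[2] T. P. Reynolds, D. Malyuta, M. Mesbahi, B. Açıkmeşe, and J. M. Carson, "Funnel synthesis for the 6-DOF powered descent guidance problem," *AIAA SciTech Forum*, 2021.

[3] T. Kim, P. Elango, T. P. Reynolds, B. Açıkmeşe, and M. Mesbahi, "Optimization-based constrained funnel synthesis for systems with Lipschitz nonlinearities via numerical optimal control," *IEEE Control Syst. Lett.*, vol. 7, 2023.

[4] M. M. Tobenkin, I. R. Manchester, and R. Tedrake, "Invariant funnels around trajectories using sum-of-squares programming," *IFAC World Congress*, 2011.

[5] M. K. M. Jaffar, "Computing invariant reachable sets through sum-of-squares programming," arXiv:2611.04325, 2026.

[6] A. Ben-Tal, A. Nemirovski, and C. Roos, "Extended matrix cube theorems with applications to μ-theory in control," *Math. Oper. Res.*, vol. 28, 2003.

[7] S. Venkatesh and M. A. Dahleh, "Does star norm capture ℓ₁ norm?" *American Control Conference*, 1995.

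[8] S. Ratschan, "Converse theorems for safety and barrier certificates," arXiv:1701.03948, 2017.

[9] M. Maghenem and M. Ghanbarpour, "A converse robust-safety theorem for differential inclusions," arXiv:2208.11364, 2022.

[10] B. Houska, M. E. Villanueva, and B. Chachuat, "Stable set-valued integration of nonlinear dynamic systems using affine set-parameterizations," *SIAM J. Numer. Anal.*, vol. 53, 2015.

[11] M. Althoff, O. Stursberg, and M. Buss, "Reachability analysis of nonlinear systems with uncertain parameters using conservative linearization," *IEEE Conference on Decision and Control*, 2008.

[12] Y. Huang, P. Xie, Z. Zhang, Z. Zeng, and A. Alanwar, "Certified zonotopic reachability analysis for trajectory tracking on Lie groups," arXiv:2611.12767, 2026.

[13] F. L. Chernousko, *State Estimation for Dynamic Systems*. CRC Press, 1994.

[14] D. R. Lewis, "Finite dimensional subspaces of $L_p$," *Studia Math.*, vol. 63, 1978.

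[15] D. P. Woodruff and T. Yasuda, "High-dimensional geometric streaming in polynomial space," *IEEE Symposium on Foundations of Computer Science*, 2022.

[16] W. Kühn, "Rigorously computed orbits of dynamical systems without the wrapping effect," *Computing*, vol. 61, 1998.
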